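# THE EXACT ORDER OF ACCURACY OF GENERAL RESAMPLING ALGORITHMS FOR THE MEAN AND THE STUDENTIZED MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bootstrap distributions of the mean and the Studentized mean when the resampling weights form an arbitrary exchangeable vector. The data are assumed to have uniformly integrable fourth powers and to satisfy a Cramér condition. We bound the uniform distance from the one-term empirical Edgeworth expansion by an explicit functional of the weights, with no moment, smoothness or dependence condition on them. When the data have positive excess kurtosis, this functional is the exact order of the distance, up to $O(n^{-1})$, and the kurtosis condition cannot be weakened. For nonsingular populations with four moments, nonzero skewness and positive excess kurtosis, this gives a necessary and sufficient condition for second-order accuracy. Under a tail condition on the weights we also identify the next term of the expansion.

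*AMS subject classifications.* Primary 62G09; secondary 62E20, 60F05.

*Key words and phrases.* Bootstrap, Edgeworth expansion, exchangeable weights, jackknife, lower bound, Studentized mean, wild bootstrap.

## 1. Introduction

A general resampling algorithm attaches exchangeable random weights $N_1,\dots,N_n$ to the observations. Efron's bootstrap, the Bayesian bootstrap, the wild bootstrap and the delete-$d$ jackknife are all of this kind. Their first-order theory is well understood; see Mason and Newton (1992), Præstgaard and Wellner (1993), Arenal-Gutiérrez and Matrán (1996) and Janssen and Pauls (2003).

Hall and Mammen (1994) developed a second-order theory for the whole class. Their Theorem 2.1 expands the moments of the resampled mean, and of a Taylor approximant to the Studentized mean. They deduce that the cumulants match those of the sampling distribution to $o(n^{-1/2})$ precisely when
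$$E(N_1-1)^2=1+o(n^{-1/2}),\qquad E(N_1-1)^3=1+o(1).\tag{1.1}$$
For the $k$th Studentized moment they need bounded moments of order $3k$ for both data and weights, and near-factorization of the mixed moments of the weights. Their statements about distribution functions rest on a formal inversion.

Rigorous expansions are known for particular families of weights. For weights built from independent variables see Weng (1989), Haeusler, Mason and Newton (1991), Lo (1993), Barbe and Bertail (1995), James (1997) and Babu, Pathak and Rao (1999). For the two-valued weights of sampling without replacement see Babu and Singh (1985), Wu (1990) and Bloznelis and Götze (2002). The closest result for general coefficients is that of Schneller (1989) on linear permutation statistics. His Theorem 2.12(a) gives a one-term expansion whose remainder is a fourth-moment ratio times $(\log n)^2$. It assumes that the coefficients are spread over a positive fraction of the indices, and it does not cover Studentization. We know of no earlier result that characterizes second-order accuracy of distribution functions among all exchangeable schemes.

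We give such a characterization here. Put $\bar N=n^{-1}\sum N_j$ and
$$a_j=n^{-1/2}(N_j-\bar N),\qquad A_k=\sum_j a_j^k,\qquad \xi=A_2-1,\qquad \zeta=A_3-n^{-1/2}.$$
Write $\tilde EY=E\{Y I(|\xi|\le \frac12)\}$, and define
$$d_n=E\min(1,\xi^2+A_4)+|\tilde E\xi|+|\tilde E\zeta|.\tag{1.2}$$
This is finite for every scheme. Suppose that the population is nonsingular and has four moments. We show that the percentile and percentile-$t$ approximations both have uniform error $o(n^{-1/2})$ if
$$d_n=o(n^{-1/2}).\tag{1.3}$$
If the population is also skewed and has positive excess kurtosis, then (1.3) is necessary. With six moments, $d_n$ then determines every rate down to $n^{-1}$. Under the assumptions of Hall and Mammen, with $\sum N_j=n$, condition (1.3) reduces to (1.1). We also prove a distribution-function version of their $n^{-1}$ term, under a tail condition on the weights.

The price of passing from moments to distribution functions is a smoothness condition on the data. None is needed on the weights.

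## 2. Methods and theory

### 2.1. Summary

Section 2.2 defines the statistics and states the conditions on the data. Section 2.3 contains the two theorems, in which the data are held fixed. Section 2.4 applies them to random samples, and Section 2.5 compares some particular schemes. The theorems and corollaries are proved in Section 3.

### 2.2. Resampling the mean

Let $\{v_{nj},\,1\le j\le n\}$ be a triangular array of real numbers, with row mean $\bar v$ and row variance $\hat\sigma^2=n^{-1}\sum(v_{nj}-\bar v)^2>0$. Suppressing $n$, put
$$y_j=(v_{nj}-\bar v)/\hat\sigma,\qquad \gamma=n^{-1}\sum y_j^3,\qquad \kappa=n^{-1}\sum y_j^4-3.$$
We assume:

**(I)** $\displaystyle\lim_{M\to\infty}\sup_n n^{-1}\sum_j y_j^4I(|y_j|>M)=0$.

**(II)** There is an $\eta\in(0,1)$ such that, for all large $n$,
$$\Big|n^{-1}\sum_j\exp\{is(y_j+\theta y_j^2)\}\Big|\le1-\eta\qquad\text{whenever }1\le|s|\le n^2,\ |\theta|\le1.$$

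A *scheme* is any exchangeable distribution for $(N_1,\dots,N_n)$ on $\mathbb R^n$. As in Hall and Mammen (1994), the resample puts mass $n^{-1}(N_j+1-\bar N)$ at $v_{nj}$. Its standardized and Studentized means are
$$S=\sum a_jy_j,\qquad T=\frac{S}{(1+n^{-1/2}Q-n^{-1}S^2)_+^{1/2}},\qquad\text{where } Q=\sum a_j(y_j^2-1).$$
If the denominator vanishes, $T$ is $+\infty$, $0$ or $-\infty$ according to the sign of $S$. The letter $U$ stands for either $S$ or $T$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Let $H_k$ be the Hermite polynomials, so that $H_1=x$ and $H_2=x^2-1$. The one-term empirical Edgeworth expansions are
$$G_S(x)=\Phi(x)-\tfrac16n^{-1/2}\gamma(x^2-1)\phi(x),\qquad G_T(x)=\Phi(x)+\tfrac16n^{-1/2}\gamma(2x^2+1)\phi(x).$$
Finally, define
$$\Delta_U=\sup_x|P(U\le x)-G_U(x)|,\qquad \varepsilon=\xi^2+A_4,$$
$$e_n=E\min(1,\varepsilon),\qquad \delta_n=e_n+|\tilde E\xi|+|\gamma\tilde E\zeta|.$$
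Since $A_4\ge A_2^2/n$, we always have $\varepsilon\ge(n+1)^{-1}$.

### 2.3. Distribution functions under arbitrary exchangeable weights

**THEOREM 2.1.** *Assume* (I) *and* (II). *There are positive constants $c,C,n_0$, depending only on the array, such that* (i) *and* (ii) *hold for all $n\ge n_0$, every scheme, and $U=S$ or $T$.*

(i) *We have*
$$\sup_x\Big|P(U\le x)-G_U(x)+\big\{\tfrac12\tilde E(\xi)H_1(x)+\tfrac16\gamma\tilde E(\zeta)H_2(x)\big\}\phi(x)\Big|\le Ce_n.\tag{2.1}$$
*In particular, $\Delta_U\le C\delta_n$.*

(ii) *If $\liminf\kappa>0$, then*
$$c\,\delta_n\le\Delta_U+n^{-1}\le C\delta_n.\tag{2.2}$$

(iii) *If $\liminf\kappa\le0$, then the first inequality in* (2.2) *fails. Along a subsequence there are schemes with $\delta_n\asymp n^{-1/2}$ and $\Delta_S+\Delta_T=o(n^{-1/2})$.*

The constants do not depend on the scheme, which may therefore be chosen in the light of the data.

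To describe the next term, let
$$p_S=-\tfrac1{24}\kappa H_3-\tfrac1{72}\gamma^2H_5,\qquad p_T=x\big\{\tfrac1{12}\kappa(x^2-3)-\tfrac1{18}\gamma^2(x^4+2x^2-3)-\tfrac14(x^2+3)\big\}.$$
These are the polynomials in the $n^{-1}$ terms for the ordinary bootstrap [Hall (1992)]. Put
$$\Gamma_1=\tfrac12(\xi+n^{-1}),\qquad \Gamma_2=\tfrac16\gamma\zeta,\qquad \Gamma_3=\tfrac18(\xi^2-2n^{-1})+\tfrac1{24}\kappa(A_4-4n^{-1}),$$
$$\Gamma_4=\tfrac1{12}\gamma\xi\zeta,\qquad \Gamma_5=\tfrac1{72}\gamma^2\zeta^2.$$

**THEOREM 2.2.** *Assume* (I) *and* (II), *and consider a sequence of schemes such that*
$$E\{\min(1,\varepsilon)I(\varepsilon>h)\}=o(e_n)\qquad\text{for each }h>0.\tag{2.3}$$
*Then, for $U=S$ or $T$ and uniformly in $x$,*
$$P(U\le x)=G_U(x)+n^{-1}p_U(x)\phi(x)-\phi(x)\sum_{k=1}^5\tilde E(\Gamma_k)H_k(x)+o(e_n)+O\{n^{-1/2}(|\tilde E\xi|+|\tilde E\zeta|)\}.$$

If in addition $d_n=O(n^{-1})$, the remainder is $o(n^{-1})$. The effect of the scheme at order $n^{-1}$ is then the same for $S$ as for $T$. This is the counterpart, for distribution functions, of Theorem 2.1(i) of Hall and Mammen.

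For comparison with their formal expansion (2.4), suppose that $\sum N_j=n$ and that the truncation in $\tilde E$ is negligible. In their notation,
$$n\tilde E\Gamma_1=\tfrac12\beta_1+o(1),\qquad 24n\tilde E\Gamma_3=3\beta_4+(\kappa+3)\beta_2+o(1).$$
Their formula has a further term $-6\beta_1$ in the second expression. That term should be absent, since multiplying each $a_j$ by $1+n^{-1}$ changes $\beta_1$ but only rescales $S$. The terms in $H_4$ and $H_5$ arise when $n^{1/2}A_3$ does not concentrate.

### 2.4. Accuracy in distribution estimation

Now let $v_{nj}=X_j$, where $X_1,X_2,\dots$ are independent and identically distributed, with mean $\mu$, variance $\sigma^2$, skewness $\gamma_0$ and excess kurtosis $\kappa_0$. Take the weights to be independent of the data. Put $S_0=n^{1/2}(\bar X-\mu)/\sigma$, $T_0=n^{1/2}(\bar X-\mu)/\hat\sigma$ and
$$D_U=\sup_x|P(U\le x\mid X_1,\dots,X_n)-P(U_0\le x)|.$$

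**COROLLARY 2.3.** *Suppose that $EX_1^4<\infty$ and that the law of $X_1$ has a nonzero absolutely continuous component. Let $U=S$ or $T$.*

(i) *If $d_n=o(n^{-1/2})$, then $D_U=o(n^{-1/2})$ almost surely. If $EX_1^6<\infty$, then $D_U=O_p(d_n)$ for any sequence of schemes.*

(ii) *Suppose also that $\gamma_0\ne0$ and $\kappa_0>0$. If $D_U=o_p(n^{-1/2})$, then $d_n=o(n^{-1/2})$. If $EX_1^6<\infty$ and $D_U=O_p(r_n)$ for constants $r_n\ge n^{-1}$, then $d_n=O(r_n)$.*

To recover (1.1), suppose that the weights have four moments, and let
$$W_j=N_j-\bar N,\qquad \nu_k=EW_1^k,\qquad \tau_n=n^{-1}\nu_4+|\operatorname{cov}(W_1^2,W_2^2)|.$$

**COROLLARY 2.4.** *If $|\nu_2-1|\le1$, then $d_n\le C\{|\nu_2-1|+n^{-1/2}|\nu_3-1|+\tau_n\}$ with $C$ absolute. If $\tau_n=o(n^{-1/2})$, then* (1.3) *holds if and only if $\nu_2=1+o(n^{-1/2})$ and $\nu_3=1+o(1)$.*

When $\sum N_j=n$, the condition on $\tau_n$ follows from conditions (B: 4) and (D′: 4) of Hall and Mammen. Their conditions (C: $m$), and all their conditions of order above four, are not needed.

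### 2.5. Comparison of different resampling methods

**EXAMPLE 1 (Wild bootstrap).** Let $N_j=1+R_j$, where the $R_j$ are independent copies of a fixed variable $R$ with $E|R|^3<\infty$, $ER=0$ and $ER^2=ER^3=1$. Conditioning on $\max|R_j|\le n^{1/2}$ changes the scheme by $o(n^{-1/2})$ in total variation, and so changes $d_n$ by $o(n^{-1/2})$. The conditioned variables are independent, with variance $1+o(n^{-1/2})$, third central moment $1+o(1)$ and fourth moment $o(n^{1/2})$. Corollary 2.4 now gives (1.3). Thus three moments of $R$ suffice, and $R$ may be lattice.

**EXAMPLE 2 (Sparse jackknife).** If at most $k$ of the $a_j$ are nonzero, then $A_4\ge A_2^2/k$, so $d_n\ge(k+1)^{-1}$. This order is attained for $8\le k\le n$. Let $p$ be a multiple of $1/k$ nearest to the root in $[\frac14,\frac12]$ of $(1-2p)^2=p(1-p)k/n$. At random positions, set $kp$ of the $a_j$ equal to $\{(1-p)/(kp)\}^{1/2}$ and $k(1-p)$ of them equal to $-[p/\{k(1-p)\}]^{1/2}$. Set the rest equal to zero, and take $N_j=1+n^{1/2}a_j$, which may be negative. Then
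$$\xi=0,\qquad \zeta=O(k^{-3/2}),\qquad A_4\asymp k^{-1}.$$
So, in the setting of Corollary 2.3(ii), second-order accuracy can be achieved by reweighting only $k$ observations per resample if and only if $k/n^{1/2}\to\infty$.

**EXAMPLE 3 (Cancellation of kurtosis).** Suppose that $\kappa\to\kappa_*\le0$. Take the scheme of Example 2 with $k=\lfloor n^{1/2}\rfloor$, and call its fourth power sum $A$. Multiply all the $a_j$ by $\{1\pm(|\kappa_*|A/3)^{1/2}\}^{1/2}$, using one independent fair sign. Then (2.3) holds, $e_n\asymp n^{-1/2}$, $\tilde E\xi=0$ and $\zeta=O(n^{-3/4})$. Moreover,
$$\tilde E\Gamma_3=\tfrac1{24}(|\kappa_*|+\kappa_*)A+o(n^{-1/2})=o(n^{-1/2}).$$
By Theorem 2.2, $\Delta_U=o(n^{-1/2})$ although $\delta_n\asymp n^{-1/2}$. This proves Theorem 2.1(iii).

## 3. Proofs of Theorems 2.1 and 2.2

Several of our tools have earlier sources. The differential equation for the characteristic function follows Tikhomirov (1980). Its derivation by transpositions follows Bolthausen (1984) and, most closely, Roos (2022), who obtained a Berry–Esseen bound this way and suggested that expansions might follow. Lemma 3.1 is a conditional relative of bounds in van Zwet (1982) and Roos (2022). Linearizing a $t$ statistic at a fixed argument is familiar from self-normalized sums [Shao (1999)]. Lower bounds through smooth test functions appear, for independent sums, in Hall and Barbour (1984).

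### 3.1. Preliminaries

Throughout, $n$ is large, and $c,C$ are generic positive constants depending only on the array. By exchangeability we may permute the weights at random and then condition on them. Except where we average over $a$, we therefore fix $a$ with $\sum a_j=0$, let $\Pi$ be a uniform random permutation, and write
$$S=\sum a_jy_{\Pi(j)},\qquad Q=\sum a_j(y_{\Pi(j)}^2-1).$$
We shall use the inequalities
$$\max|a_j|\le A_4^{1/4},\qquad \sum|a_j|^3\le(A_2A_4)^{1/2},\qquad n^{-1}\sum_{j,k}|a_j|^p|a_j-a_k|^q\le C\sum|a_j|^{p+q}.$$
If $|\xi|\le\frac12$, then $(4n)^{-1}\le A_4\le\frac94$. Note that $\varepsilon\to0$ forces $n\to\infty$.

For $|\theta|\le1$, put
$$u_j=y_j-\theta(y_j^2-1),\qquad z_j=u_{\Pi(j)},\qquad \mu_k=n^{-1}\sum u_j^k,$$
$$L=S-\theta Q=\sum a_jz_j,\qquad \chi(t)=Ee^{itL}.$$
Call $\theta$ *small* if $|\theta|\le(n^{-1}\log n)^{1/2}$. Since $\max|y_j|\le Cn^{1/4}$, for small $\theta$ we have $|u_j|\le2(1+|y_j|)$ and
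$$\begin{gathered}\mu_2=1-2\theta\gamma+\theta^2(\kappa+2),\qquad \mu_3=\gamma-3\theta(\kappa+2)+O(\theta^2n^{1/4}),\\ \mu_4=\kappa+3+o(1),\qquad \mu_8\le Cn.\end{gathered}\tag{3.1}$$

If $\sum h_j=0$ and $\bar h_k=n^{-1}\sum h_j^k$, then for any real $b_j$,
$$E\Big(\sum b_jh_{\Pi(j)}\Big)^2\le2\bar h_2\sum b_j^2,\qquad E\Big(\sum b_jh_{\Pi(j)}\Big)^4\le C\Big\{\Big(\bar h_2\sum b_j^2\Big)^2+\bar h_4\sum b_j^4\Big\}.\tag{3.2}$$
These follow on expanding and applying Hölder's inequality to the sums of $b_j$'s. For the second, the mixed moments of types $(3,1)$, $(2,2)$, $(2,1,1)$ and $(1,1,1,1)$ are respectively $O(\bar h_4/n)$, $O(\bar h_2^2)$, $O(\bar h_2^2/n+\bar h_4/n^2)$ and $O(\bar h_2^2/n^2+\bar h_4/n^3)$.

Exchanging $\Pi(j)$ and $\Pi(k)$ preserves the law of $\Pi$ and adds $D_{jk}=(a_j-a_k)(z_k-z_j)$ to $L$. Averaging over $k$ gives, for any functions $g,h$,
$$E\Big\{g(L)\sum_jb_jh(z_j)\Big\}=n^{-1}\sum_{j,k}b_jE\{h(z_k)g(L+D_{jk})\}.\tag{3.3}$$

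We also use the central limit theorem of Hájek (1961). If $\sum h_j=0$, $A_2\to1$, $\bar h_2\to s^2$, and $n^{-1}\sum_{j,k}a_j^2h_k^2I(|a_jh_k|>h)\to0$ for each $h>0$, then $\sum a_jh_{\Pi(j)}$ converges in law to $N(0,s^2)$. Suppose that $\varepsilon\to0$, that $\theta$ is small, and that $\gamma$ and $\kappa$ converge. By (I) and the Cramér–Wold device,
$$(L,Q)\ \text{is asymptotically centred normal, with variances }1,\ \kappa+2\text{ and covariance }\gamma.\tag{3.4}$$

Write $\Theta(t)$ for any function of the form $C\exp\{-c\min(t^2,A_4^{-1})\}$. For fixed $p\ge0$, the integral of $|t|^p\Theta(t)$ over $|t|\le A_4^{-2}$ is bounded. The part over $|t|>A_4^{-1/2}$ tends to zero with $A_4$, so $\Theta$ may be used as a majorant in dominated convergence.

**LEMMA 3.1.** *Let $|\xi|\le\frac12$ and $|\theta|\le1$. There is a partition $B_1,B_2,B_3$ of $\{1,\dots,n\}$ with the following properties. Let $\mathcal F_r=\sigma\{\Pi(j):j\notin B_r\}$ and $\Lambda_r(t)=|E(e^{itL}\mid\mathcal F_r)|$. For $|t|\le A_4^{-2}$ and $j,k\notin B_r$,*
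$$E\{\Lambda_r(t)\mid\Pi(j),\Pi(k)\}\le\Theta(t),\qquad\|\Lambda_r(t)\|_8\le\Theta(t).\tag{3.5}$$
*For every $x$ and every $\mathcal F_r$-measurable $W\ge0$,*
$$P(|L-x|\le W)\le C(A_4^2+\|W\|_{8/7}).\tag{3.6}$$

**PROOF.** Label the weights so that $a_1\le\dots\le a_n$. For $l\le n/2$, pair $l$ with $l'=n+1-l$ and put $b_l=a_{l'}-a_l$. The $b_l$ are nonincreasing. Centring at a median shows that $\sum b_l^2\ge A_2\ge\frac12$, and clearly $\sum b_l^4\le8A_4$. Let $m=\lfloor\eta n/16\rfloor$ and $I_r=\{l\le m:l\equiv r\bmod3\}$. Put the pairs indexed by $I_r$ into $B_r$, and all remaining indices into $B_1$.

Condition on everything except the order of the two values within each pair indexed by $I_r$. These orders are independent and equally likely. Since $|\cos v|\le1-\frac12\sin^2v$,
$$\Lambda_r(t)\le E\Big[\prod_{l\in I_r}\big\{1-\tfrac12\sin^2\big(\tfrac12tb_l(z_{l'}-z_l)\big)\big\}\Bigm|\mathcal F_r\Big].$$
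Now reveal $\Pi(j),\Pi(k)$, and then the pairs one at a time. At each step the set $J$ of unused values omits at most $\eta n/8$ indices. For $1\le|s|\le n^2$, condition (II) gives
$$n^{-2}\sum_{p,q\in J}\sin^2\{\tfrac12s(u_p-u_q)\}\ge\tfrac12\Big(1-\Big|n^{-1}\sum_p e^{isu_p}\Big|^2\Big)-\tfrac14\eta\ge\tfrac14\eta.$$
For $0<|s|<1$, use $|\sin v|\ge|\sin(m'v)|/m'$ with $m'=\lceil1/|s|\rceil$; this gives the lower bound $\eta s^2/16$. Since $|tb_l|\le2A_4^{-7/4}\le n^2$, we obtain
$$E\{\Lambda_r(t)\mid\Pi(j),\Pi(k)\}\le\exp\Big\{-\frac\eta{32}\sum_{l\in I_r}\min(t^2b_l^2,1)\Big\}.$$

The summands are nonincreasing and at most 1. Their sum over $I_r$ is therefore at least $c\sum_{l\le n/2}\min(t^2b_l^2,1)-1$. As $\min(v,1)\ge v-v^2$, the latter sum is at least $t^2/4$ when $t^2\le(32A_4)^{-1}$, and it is nondecreasing in $|t|$. This proves the first part of (3.5). The second follows because $\Lambda_r\le1$.

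By Esseen's concentration inequality [Petrov (1975), Chapter III], the conditional probability given $\mathcal F_r$ that $L$ lies in an interval of length $A_4^2$ is at most $CA_4^2Y$, where $Y=\int_{|t|\le A_4^{-2}}\Lambda_r(t)\,dt$. Hence
$$P(|L-x|\le W\mid\mathcal F_r)\le C(A_4^2+W)Y.$$
By (3.5), $\|Y\|_8\le C$, and Hölder's inequality gives (3.6). □

### 3.2. The characteristic function

Define $\rho$ by
$$\chi'(t)=-\big(A_2\mu_2t+\tfrac i2A_3\mu_3t^2\big)\chi(t)+\rho(t).$$
With $\psi(t)=\exp(-\frac12A_2\mu_2t^2-\frac i6A_3\mu_3t^3)$, this gives
$$\chi(t)-\psi(t)=\int_0^t\frac{\psi(t)}{\psi(s)}\rho(s)\,ds.\tag{3.7}$$
Put $k_4=\kappa A_4-(3\kappa+6)/n$ and
$$\omega(t)=\sup_n n^{-1}\sum_j(1+|y_j|)^4\min\{1,|t|(1+|y_j|)\}.$$
By (I), $\omega$ is bounded and tends to zero as $t\to0$. It is nondecreasing in $|t|$, and $\omega(t)\ge\min(1,|t|)$.

**LEMMA 3.2.** *Let $\theta$ be small.*

(a) *If $|\xi|\le\frac12$ and $|t|\le A_4^{-2}$, then $|\rho(t)|\le A_4(|t|+|t|^3)\Theta(t)$.*

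(b) *If $\theta=0$ and $A_2\le K$, then for all $t$,*
$$|\rho(t)-\tfrac16\kappa A_4t^3\chi(t)|\le C_K\{A_4|t|^3\omega(t)+n^{-1}(|t|+|t|^3)\}.$$

(c) *As $\varepsilon\to0$ with $t$ fixed, $\rho(t)=(-n^{-1}t+\frac16k_4t^3)e^{-t^2/2}+o(A_4)$.*

**PROOF.** Let $P_{pq}=\sum a_j^pz_j^q$. Since $\sum a_j=\sum z_j=0$, direct expansion gives $\sum_{j,k}a_jz_k=0$ and
$$\sum_{j,k}a_jz_kD_{jk}=nA_2\mu_2+L^2,$$
$$\sum_{j,k}a_jz_kD_{jk}^2=nA_3\mu_3-2n\mu_2P_{31}-2A_2P_{13}+5P_{21}P_{12}-4LP_{22}.$$
Apply (3.3) to $\chi'(t)=iE(Le^{itL})$, and write $e^{iv}=1+iv-\frac12v^2+r(v)$. We find $\rho=\rho_1+\rho_2+\rho_3$, where
$$\rho_1=in^{-1}\sum_{j,k}a_jE\{z_kr(tD_{jk})e^{itL}\},\qquad \rho_2=it^2\mu_2E(P_{31}e^{itL}),$$
$$\rho_3=n^{-1}E\big[\{-tL^2+it^2(A_2P_{13}-\tfrac52P_{21}P_{12}+2LP_{22})\}e^{itL}\big].$$
A second use of (3.3) shows that, for $(p,q)=(3,1)$ or $(1,3)$,
$$E(P_{pq}e^{itL})=n^{-1}\sum_{j,k}a_j^pE\{z_k^q(e^{itD_{jk}}-1)e^{itL}\}.\tag{3.8}$$

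(a) Any two indices $j,k$ lie outside some block. So (3.5) gives
$$|E\{g(z_j,z_k)e^{itL}\}|\le\Theta(t)E|g(z_j,z_k)|.$$
With $|r(v)|\le|v|^3/6$ and (3.8), this yields $|\rho_1|+|\rho_2|\le A_4|t|^3\Theta(t)$ and $|E(P_{13}e^{itL})|\le|t|\Theta(t)$.

For the other terms of $\rho_3$, split each of
$$L,\qquad P_{21},\qquad P_{12}=\sum a_j(z_j^2-\mu_2),\qquad P_{22}-A_2\mu_2=\sum a_j^2(z_j^2-\mu_2)$$
into three parts, according to the block containing $j$. By (3.1) and (3.2), the parts have $L^4$ norms at most $C$, $CA_4^{1/2}$, $C(nA_4)^{1/4}$ and $Cn^{1/4}A_4^{1/2}$, respectively. A product of two parts omits at least one block. Thus each of $L^2$, $P_{21}P_{12}$ and $LP_{22}$ is a sum of boundedly many terms $Y$, each $\mathcal F_r$-measurable for some $r$ and satisfying $\|Y\|_2\le CnA_4$. Since $|E(Ye^{itL})|\le\|Y\|_2\|\Lambda_r(t)\|_2$ and $n^{-1}\le4A_4$, part (a) follows.

(b) and (c). Let $j\neq k$ and $Y=1+\max(|y_{\Pi(j)}|,|y_{\Pi(k)}|)$. At most two transpositions turn an independent uniform permutation into one that is uniform subject to prescribed values at $j$ and $k$. They move only the prescribed values and the two values originally at $j$ and $k$. This coupling gives
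$$|E\{e^{itL}\mid\Pi(j),\Pi(k)\}-\chi(t)|\le C\min(1,|t|A_4^{1/4}Y).$$
We also have $|D_{jk}|\le CA_4^{1/4}Y$ and $E\{Y^4\min(1,|s|Y)\}\le2\omega(s)$, while
$$|r(v)+\tfrac i6v^3|\le C|v|^3\min(1,|v|),\qquad |e^{iv}-1-iv|\le C|v|\min(1,|v|).$$
In $\rho_1$ and (3.8) we may therefore replace $e^{itL}$ by $\chi(t)$, and $r(v)$ and $e^{iv}-1$ by their leading terms. The required moments are
$$E\{z_k(z_k-z_j)^3\}=\tfrac n{n-1}(\mu_4+3\mu_2^2),\qquad E\{z_k^q(z_k-z_j)\}=\tfrac n{n-1}\mu_{q+1}.$$
Together with $n^{-1}\sum_{j,k}a_j(a_j-a_k)^3=A_4+3A_2^2/n$, they give
$$\rho_1+\rho_2=\frac{n\,t^3\chi(t)}{6(n-1)}\Big\{(\mu_4-3\mu_2^2)A_4+\frac{3(\mu_4+3\mu_2^2)A_2^2}n\Big\}+O\{A_4|t|^3\omega(A_4^{1/4}t)\},\tag{3.9}$$
$$E(P_{13}e^{itL})=it\tfrac n{n-1}A_2\mu_4\chi(t)+O\{A_2|t|\omega(A_4^{1/4}t)\}.\tag{3.10}$$

If $A_2\le K$, then (3.2) and (3.10) give $|\rho_3|\le C_K(|t|+|t|^3)/n$. Also $\omega(A_4^{1/4}t)\le C_K\omega(t)$. This proves (b).

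If $\varepsilon\to0$, then (3.2) shows that $E|P_{21}P_{12}|\to0$, that $P_{22}\to1$ in $L^2$, and that $EL^4$ is bounded. By (3.4),
$$\chi(t)\to e^{-t^2/2},\qquad E(Le^{itL})\to ite^{-t^2/2},\qquad E(L^2e^{itL})\to(1-t^2)e^{-t^2/2}.$$
Hence $n\rho_3=-\{t+(\kappa+4)t^3\}e^{-t^2/2}+o(1)$. Adding (3.9) proves (c). □

### 3.3. Expansions for fixed weights

Write $o^*(\varepsilon)$ for a quantity that is bounded by $C\varepsilon$ when $|\xi|\le\frac12$ and is $o(\varepsilon)$ as $\varepsilon\to0$. Both bounds are to be uniform in the other variables.

**LEMMA 3.3.** *Let $|\xi|\le\frac12$, $|x|\le2(\log n)^{1/2}$ and $\theta=x/(2n^{1/2})$. Then*
$$P(T\le x)-P(L\le x)=-n^{-1}x\phi(x)\big\{\tfrac12x^2+\tfrac18(\kappa+2+\gamma^2H_2(x))\big\}+o^*(\varepsilon).$$

**PROOF.** Put $w=n^{-1/2}Q-n^{-1}S^2$, $V=|S|+|Q|$ and $\mathcal E=\{V\le\frac14n^{1/2}\}$. By (3.2), $EV^4\le CnA_4$, so $P(\mathcal E^c)\le CA_4/n\le CA_4^2$. On $\mathcal E$ we have $|w|\le n^{-1/2}V$, and
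$$T\le x\iff L-x\le R,\qquad\text{where } R=x\{(1+w)^{1/2}-1-\tfrac12n^{-1/2}Q\}.$$
Here $|R|\le C|x|V^2/n$.

Let $\mathcal D$ be the event that exactly one of $T\le x$ and $L\le x$ holds. On $\mathcal D\cap\mathcal E$, the variable $S$ lies between $x(1+w)^{1/2}$ and $x(1+\frac12n^{-1/2}Q)$. Consequently
$$\tfrac12|x|\le|S|\le2|x|,\qquad |L-x|\le CV^3/n\qquad\text{on }\mathcal D\cap\mathcal E.\tag{3.11}$$
Let $V_1$ and $V_2$ be the versions of $V$ in which the sums are restricted to $j\notin B_1$ and to $j\in B_1$, respectively. Then $V\le2\max(V_1,V_2)$, and $V_r$ is $\mathcal F_r$-measurable. By (3.2),
$$\|V_r^{7/2}\|_{8/7}=\|V_r\|_4^{7/2}\le CnA_4.$$
When $V>M$ we have $V^3\le M^{-1/2}V^{7/2}$. So (3.6) gives, for $M\ge1$,
$$P(\mathcal D,V>M)\le C(A_4^2+M^{-1/2}A_4),\qquad P(\mathcal D,V\le M)\le C(A_4^2+M^3/n).\tag{3.12}$$
Taking $M=1$ proves the $O(\varepsilon)$ bound.

Now let $\varepsilon\to0$. Passing to a subsequence, assume that $x$, $\gamma$, $\kappa$ and $nA_4$ converge in the extended real line. If $nA_4\to\infty$ or $|x|\to\infty$, then (3.11) and (3.12) give $P(\mathcal D)=o(A_4)$. The claimed main term is then also $o(A_4)$. We may therefore assume that $A_4=O(n^{-1})$ and that $x$ has a finite limit. In limiting expressions, $x,\gamma,\kappa$ denote their limits.

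Let $\lambda_n$ be $n$ times the law of $(n(L-x),Q)$, and let $\nu=N(\gamma x,\kappa+2-\gamma^2)$. We claim that
$$\lambda_n(d\tau,dq)\to\phi(x)\,d\tau\,\nu(dq)\qquad\text{vaguely}.\tag{3.13}$$
The argument is the usual one for local limit theorems [Breiman (1968), Chapter 10]. Let $g$ be continuous and integrable, with compactly supported Fourier transform $\hat g$. Then
$$\int g(\tau)e^{isq}\,d\lambda_n=\frac1{2\pi}\int\hat g(t/n)e^{-itx}E(e^{itL+isQ})\,dt.$$
For $|t|>2|s|$, we have $tL+sQ=t\{S-(\theta-s/t)Q\}$ with $|\theta-s/t|\le1$. Lemma 3.1 therefore bounds the expectation by $\Theta(t)$ on the rest of the range of integration. By (3.4) and dominated convergence, the right side tends to $\hat g(0)\phi(x)\int e^{isq}\nu(dq)$. Take $g(\tau)=g_0(\tau)e^{is'\tau}$, where $g_0$ is a strictly positive function of the above kind. Lévy's continuity theorem shows that the finite measures $g_0\,d\lambda_n$ converge weakly, which proves (3.13).

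Fix $M$ with $\nu\{\pm M\}=0$, and consider the event that $|Q|\le M$ and $n(L-x)$ lies in a fixed bounded interval. By (3.11), a sufficiently long interval makes this event contain $\mathcal D\cap\mathcal E\cap\{|Q|\le M\}$. On it, uniformly,
$$nR=-x(\tfrac12x^2+\tfrac18Q^2)+o(1).$$
Hence (3.13) yields
$$nE\big[\{I(T\le x)-I(L\le x)\}I(|Q|\le M)\big]\to-x\phi(x)\int_{|q|\le M}(\tfrac12x^2+\tfrac18q^2)\,\nu(dq).$$
Let $M\to\infty$, using (3.12). The lemma follows because $\int q^2\,d\nu=\kappa+2+\gamma^2H_2(x)$. □

**PROPOSITION 3.4.** *For fixed $a$ with $|\xi|\le\frac12$, uniformly in $x$,*
$$P(U\le x)=G_U(x)+\phi(x)\Big\{n^{-1}p_U(x)-\sum_{k=1}^5\Gamma_kH_k(x)+n^{-1/2}\big(\xi q_1(x)+\zeta q_2(x)\big)\Big\}+o^*(\varepsilon).$$
*Here $q_1,q_2$ are polynomials of fixed degree, whose coefficients are bounded and depend only on $U,\gamma,\kappa$.*

**PROOF.** Let $\theta$ be small, and put $\alpha=A_2\mu_2-1$ and $\beta=A_3\mu_3$. Then $\frac14\le1+\alpha\le2$ and $\beta^2\le CA_4$. For $|s|\le|t|$ we have $|\psi(t)/\psi(s)|\le e^{-(t^2-s^2)/8}$ and
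$$\min(t^2,A_4^{-1})\le\min(s^2,A_4^{-1})+t^2-s^2.$$
So (3.7) and Lemma 3.2(a) give
$$|\chi(t)-\psi(t)|\le A_4(t^2+t^4)\Theta(t),\qquad|t|\le A_4^{-2}.$$
As $\varepsilon\to0$ with $t$ fixed, Lemma 3.2(c) and dominated convergence give
$$\chi(t)-\psi(t)=(-\tfrac12n^{-1}t^2+\tfrac1{24}k_4t^4)e^{-t^2/2}+o(A_4).$$
Furthermore,
$$\psi(t)=e^{-(1+\alpha)t^2/2}(1-\tfrac i6\beta t^3-\tfrac1{72}\beta^2t^6)+O(A_4^{3/2}|t|^9e^{-t^2/8}).$$
Apply Esseen's smoothing inequality [Petrov (1975), Chapter V] with cutoff $A_4^{-2}$. Then expand the resulting approximant in powers of $\alpha$. We obtain
$$\begin{aligned}P(L\le x)=\Phi(x)-\phi(x)\big\{&\tfrac12(\alpha+n^{-1})H_1+\tfrac16\beta H_2+(\tfrac18\alpha^2+\tfrac1{24}k_4)H_3\\&+\tfrac1{12}\alpha\beta H_4+\tfrac1{72}\beta^2H_5\big\}+O\{(|\alpha|+|\beta|)^3e^{-cx^2}\}+o^*(\varepsilon).\end{aligned}\tag{3.14}$$

For $U=S$, take $\theta=0$, so that $\alpha=\xi$ and $\beta=\gamma(n^{-1/2}+\zeta)$. The result follows because $\frac18\xi^2+\frac1{24}k_4=\Gamma_3+\kappa/(24n)$.

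For $U=T$ and $|x|\le2(\log n)^{1/2}$, take $\theta=x/(2n^{1/2})$. By (3.1),
$$\alpha=\xi-n^{-1/2}\gamma x(1+\xi)+\tfrac14n^{-1}(\kappa+2)x^2+O(n^{-1}|\xi|x^2),$$
$$\beta=\{\gamma-\tfrac32n^{-1/2}(\kappa+2)x\}(n^{-1/2}+\zeta)+O(n^{-3/4}A_4^{1/2}x^2).$$
Substitute these in (3.14) and use Lemma 3.3. Each of $\xi$, $\zeta$ and $n^{-1/2}$ is $O(\varepsilon^{1/2})$, and the Gaussian factors absorb powers of $x$. The terms of order $n^{-1/2}$ that are free of $\xi$ and $\zeta$ give $G_T$. Apart from the $\Gamma_k$ and the terms in $n^{-1/2}\xi$ and $n^{-1/2}\zeta$, what remains is $o^*(\varepsilon)$ plus $-n^{-1}\phi(x)$ times
$$\begin{aligned}&(\kappa+2)(\tfrac18x^3-\tfrac14xH_2)+\tfrac1{24}\kappa H_3+\gamma^2(\tfrac18x^2H_3-\tfrac1{12}xH_4+\tfrac1{72}H_5)\\&\qquad+x\{\tfrac12x^2+\tfrac18(\kappa+2+\gamma^2H_2)\}.\end{aligned}$$
This polynomial equals $-p_T(x)$.

Finally, for $|x|\ge2(\log n)^{1/2}$ the approximant is within $O(n^{-3/2})$ of $I(x>0)$. Monotonicity of $P(T\le x)$ extends the result to all $x$. □

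### 3.4. Averaging over the weights

**PROOF OF THEOREM 2.1(i).** On $\{|\xi|\le\frac12\}$ we have $\varepsilon\le\frac52\min(1,\varepsilon)$. There, every term in braces in Proposition 3.4, other than $-\frac12\xi H_1-\frac16\gamma\zeta H_2$, has coefficients of order $\varepsilon$. Also $P(|\xi|>\frac12)\le4e_n$. Averaging over $a$ gives (2.1). □

**PROOF OF THEOREM 2.2.** Average Proposition 3.4 over $a$, separating $\{\varepsilon\le h\}$ from its complement, where $h<\frac14$. By (2.3), the complement contributes $o(e_n)$ to the remainder. The set $\{\varepsilon\le h\}$ contributes at most $e_n$ times a quantity that tends to zero with $h$. □

**PROOF OF THEOREM 2.1(ii).** Only the lower bound remains. Suppose that $\kappa\ge\kappa_1>0$, and let $Z$ be standard normal. We construct an even function $f$ of bounded variation such that, for every fixed $a$ with $\sum a_j=0$,
$$Ef(U)-Ef(Z)\ge c\min(1,\varepsilon)-Cn^{-1}.\tag{3.15}$$
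For $0<\lambda\le1$, let
$$g_\lambda(x)=e^{-\lambda x^2/2},\qquad b=\Big(\frac{1+\lambda}{1+2\lambda}\Big)^{3/2},\qquad f=\lambda^{-2}(g_\lambda-b)^2,$$
extended to $\pm\infty$ by continuity. As $\lambda\to0$, we have $f(x)\to\frac14(x^2-3)^2$ and $Ef(Z)\to\frac32$. We choose a threshold $K$ first and $\lambda$ afterwards.

*Step 1: $A_2>K$.* We have $ES^2\ge A_2$, $ES^4\le CA_2^2$ and $EQ^2\le CA_2$. By the Paley–Zygmund and Chebyshev inequalities, there is a constant $p>0$ such that
$$P(S^2>\tfrac12A_2,\ |Q|\le CA_2^{1/2})\ge p.$$
Fix $M>2$ with $\frac14p(M^2-3)^2>4$. Since $T^2\ge S^2/(1+|Q|)$, we can choose $K\ge2$ so that $P(|U|\ge M)\ge p$ whenever $A_2>K$. For small $\lambda$, the function $f$ is increasing on $[M,\infty)$. Hence $Ef(U)\ge pf(M)\ge Ef(Z)+1$, and (3.15) holds.

*Step 2: $A_2\le K$ and $U=S$.* Take $\theta=0$. For $|s|\le|t|$ we have $|\psi(t)/\psi(s)|\le1$ and
$$|\chi(s)\psi(t)/\psi(s)-1|\le C\min(1,|t|)\le C\omega(t).$$
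So (3.7) and Lemma 3.2(b) give, for all $t$,
$$\chi(t)=\psi(t)+\tfrac1{24}\kappa A_4t^4+O\{A_4t^4\omega(t)+n^{-1}(t^2+t^4)\}.\tag{3.16}$$
Now $\operatorname{Re}\psi(t)=e^{-A_2t^2/2}+O(A_4t^6)$ and $Eg_\lambda(S)=E\operatorname{Re}\chi(\lambda^{1/2}Z)$. Therefore
$$Eg_\lambda(S)=(1+\lambda A_2)^{-1/2}+\lambda^2A_4\{\tfrac18\kappa+o_\lambda(1)\}+O(n^{-1}),$$
where $o_\lambda(1)\to0$ as $\lambda\to0$, uniformly in $n$ and $a$. Since $\lambda^2f=g_{2\lambda}-2bg_\lambda+b^2$,
$$Ef(S)=F(A_2)+A_4\{\tfrac18(4-2b)\kappa+o_\lambda(1)\}+O(\lambda^{-2}n^{-1}),$$
where
$$F(s)=\lambda^{-2}\{(1+2\lambda s)^{-1/2}-2b(1+\lambda s)^{-1/2}+b^2\}.$$
We have $F(1)=Ef(Z)$, and the choice of $b$ makes $F'(1)=0$. As $\lambda\to0$,
$$F''(s)=3(1+2\lambda s)^{-5/2}-\tfrac32b(1+\lambda s)^{-5/2}\to\tfrac32$$
uniformly on $[0,K]$. We now fix $\lambda$ small enough for Step 1 to hold and for
$$Ef(S)-Ef(Z)\ge\tfrac12\xi^2+\tfrac18\kappa_1A_4-Cn^{-1}.\tag{3.17}$$

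*Step 3: $A_2\le K$ and $U=T$.* Let $g$ be $g_\lambda$ or $g_{2\lambda}$, and put $q(x)=-\frac12xg'(x)$. With $w=n^{-1/2}Q-n^{-1}S^2$,
$$|g(T)-g(S)-wq(S)|\le Cw^2.$$
This follows from Taylor's theorem when $|w|\le\frac12$, and from boundedness otherwise. Since $Ew^2\le C/n$,
$$Eg(T)-Eg(S)=n^{-1/2}E\{Qq(S)\}+O(n^{-1}).$$
Apply (3.3) with $\theta=0$, and expand $q(S+D_{jk})$ to first order. The constant term sums to zero, and $\sum_{j,k}a_j(z_k^2-1)D_{jk}=nA_2\gamma+SQ$. Thus
$$E\{Qq(S)\}=E\{q'(S)(A_2\gamma+n^{-1}SQ)\}+O\Big(\sum|a_j|^3\Big).$$
By (3.16), $|\operatorname{Im}\chi(t)|\le C(1+t^4)(A_4^{1/2}+n^{-1})$. As $q'$ is an odd Schwartz function, Fourier inversion gives $|Eq'(S)|\le C(A_4^{1/2}+n^{-1})$. Consequently
$$|Ef(T)-Ef(S)|\le C(n^{-1/2}A_4^{1/2}+n^{-1})\le\tfrac1{16}\kappa_1A_4+Cn^{-1}.$$
Together with (3.17), this completes the proof of (3.15).

*Step 4: conclusion.* Average (3.15) over $a$. Since $G_U-\Phi$ is even and $f'$ is odd,
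$$ce_n-Cn^{-1}\le Ef(U)-Ef(Z)=-\int f'(x)\{P(U\le x)-G_U(x)\}\,dx\le C\Delta_U.$$
Evaluating (2.1) at $x=0$ and at $x=1$ gives
$$|\gamma\tilde E\zeta|+|\tilde E\xi|\le C(\Delta_U+e_n).$$
These two bounds prove (2.2). □

Part (iii) was deduced from Theorem 2.2 in Example 3.

### 3.5. The corollaries

**PROOF OF COROLLARY 2.3.** Condition (I) holds almost surely by the strong law.

Because $X_1$ has an absolutely continuous component, the characteristic function of $(X_1,X_1^2)$ is bounded away from 1 in modulus outside each neighbourhood of the origin [Hall (1992), Section 2.4]. Its empirical version converges to it almost surely, uniformly on the disc of radius $n^3$. To see this, apply Hoeffding's inequality and the Borel–Cantelli lemma on a grid of mesh $n^{-1}$; the Lipschitz constant is at most $n^{-1}\sum(|X_j|+X_j^2)=O(1)$. The linear change of frequencies from $(y_j,y_j^2)$ to $(X_j,X_j^2)$ converges almost surely to an invertible map. Hence (II) holds almost surely.

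Under our assumptions, $P(U_0\le x)$ equals $G_U(x)$, with $\gamma_0$ in place of $\gamma$, up to a uniform error $O(n^{-1})$. See Petrov (1975), Chapter VI, for $S_0$, and Hall (1987) for $T_0$. Therefore
$$|D_U-\Delta_U|\le C(n^{-1/2}|\gamma-\gamma_0|+n^{-1}).$$
Now $\gamma\to\gamma_0$ and $\kappa\to\kappa_0$ almost surely, and $\gamma-\gamma_0=O_p(n^{-1/2})$ if $EX_1^6<\infty$. Also $\delta_n=O(d_n)$ almost surely, and $\delta_n\asymp d_n$ if $\gamma_0\ne0$. Both parts now follow from Theorem 2.1. □

**PROOF OF COROLLARY 2.4.** We have $E\xi=\nu_2-1$, $E\zeta=n^{-1/2}(\nu_3-1)$, $EA_4=\nu_4/n$ and $\operatorname{var}\xi\le\tau_n$. On $\{|\xi|>\frac12\}$,
$$|\xi|+|\zeta|\le|\xi|+1+\tfrac12(A_2+A_4)\le C\varepsilon.$$
Hence
$$\big|\,d_n-|\nu_2-1|-n^{-1/2}|\nu_3-1|\,\big|\le CE\varepsilon\le C\{(\nu_2-1)^2+\tau_n\}.$$
This gives the stated bound and the sufficiency. Conversely, if $d_n\to0$ and $\tau_n\to0$, then $\xi\to0$ in probability and $\operatorname{var}\xi\to0$, so $\nu_2\to1$. The term $(\nu_2-1)^2$ can then be absorbed, and necessity follows. □
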